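# A SHARP TOPOLOGICAL BOUND FOR THE MINIMAX GAP AND A DUALITY THEOREM FOR NON-CONVEX PROBLEMS IN $R^n$

Claude

*Autonomous unpublished manuscript*

Convex duality consists of three assertions: the duality gap vanishes, the dual problem is again convex, and dualizing twice restores the primal problem. Topological minimax theorems provide a substitute for the first of these. Hoang Tuy [8] proved such a theorem and proposed to found duality theory on minimax principles, but the separation theorems he deduced use only bilinear pay-offs. This leaves the question of what duality theory corresponds to a purely topological hypothesis. We answer it in finite dimensions, where all three assertions survive with acyclicity in place of convexity, and we estimate the error when acyclicity fails.

In section 1 we consider a jointly lower semi-continuous pay-off whose lower level sets satisfy a compactness condition, the maximizing variable ranging over an open convex set in $R^n$. Nothing is assumed about the shape of the level sets. We show that the minimax gap is at most the sum, over both players and the degrees $0,\dots,n-1$, of the longest lifetimes of holes in these sets. The bound is attained for every choice of the $2n$ lifetimes. A companion inequality controls the topology of the dual objective function.

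In section 2 we deduce a Fenchel-Moreau theorem without convexity, for continuous couplings satisfying a two-point condition and under compactness assumptions on both problems. The Lagrangians all have acyclic sets of minimizers if and only if there is no duality gap and all sets of optimal multipliers are acyclic.

In section 3 we obtain the corresponding separation theorem. A closed set in a finite-dimensional normed space has acyclic sets of nearest points if and only if, at every outside point, the dual of the distance problem has no gap and an acyclic set of solutions.

## 1. A GENERAL MINIMAX INEQUALITY AND ITS APPLICATION TO DUALITY GAPS

Fix a coefficient field $k$. We write $H^q$ for Čech cohomology, $\tilde H^q$ for its reduced form, $H^q_c$ for cohomology with compact supports, and $\tilde H_q$ for reduced singular homology. In degree $-1$ the reduced groups are $k$ for the empty set and $0$ for any other set. A set is *acyclic* if all its groups $\tilde H^q$ vanish. Thus contractible sets are acyclic, and acyclic sets are non-empty and connected.

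An inclusion $A\subset A'$ is *$q$-trivial* if it induces zero on $\tilde H^q$. For $q=-1$ this means that $A'\ne\varnothing$. For open subsets of $R^n$ and for compact polyhedra, it is equivalent to use $\tilde H_q$. Given an extended-real function $u$ and $q\geqslant0$, put

$$\beta_q(u)=\inf\bigl\{\varepsilon>0:\ \{u\leqslant\alpha\}\subset\{u\leqslant\alpha+\varepsilon\}\text{ is }q\text{-trivial for every real }\alpha\bigr\},$$

with $\inf\varnothing=+\infty$. In the language of persistent homology, this is the longest lifetime of a $q$-dimensional hole. For instance, $\beta_0(u)$ measures the depth of the deepest secondary well of $u$.

A $q$-trivial inclusion remains so when its smaller set is diminished or its larger set enlarged. Hence every $\varepsilon>\beta_q(u)$ has the stated property, strict level sets give the same number, and

$$v\leqslant u\leqslant v+\varepsilon\quad\text{implies}\quad\beta_q(u)\leqslant\beta_q(v)+\varepsilon. \tag{1.1}$$

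We shall use four standard facts. For (A), (B), (C) see [15, Chapter 6], and for (D) see [9, Chapter II].

(A) *Alexander duality.* If $D\subset R^n$ is non-empty, open and convex and $A$ is closed in $D$, then $H^i_c(A)\cong\tilde H_{n-1-i}(D\smallsetminus A)$, naturally with respect to inclusions.

(B) *Continuity.* Suppose a compact set $K\subset R^n$ is the intersection of a decreasing sequence of compact sets with $\tilde H^q=0$, or has a base of open neighbourhoods with $\tilde H^q=0$. Then $\tilde H^q(K)=0$.

(C) *The Vietoris-Begle theorem.* A continuous surjection of compact Hausdorff spaces with acyclic fibres induces isomorphisms in cohomology.

(D) *Base change.* Let $\rho:E\to B$ be a continuous map of locally compact Hausdorff spaces, $Z\subset E$ a closed set, and $k_Z$ the constant sheaf on $Z$ extended by zero. Then $H^m_c(B;R\rho_!k_Z)=H^m_c(Z)$, and the $i$-th cohomology sheaf of $R\rho_!k_Z$ has stalk $H^i_c(Z\cap\rho^{-1}(b))$ at $b$. Both identifications are natural in $Z$.

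Now let $C$ be a non-empty locally compact Hausdorff space and $D$ a non-empty open convex subset of $R^n$, $n\geqslant1$. Call $Z\subset C\times D$ *admissible* if $Z\cap(C\times K)$ is compact for every compact $K\subset D$. Put

$$Z(y)=\{x:(x,y)\in Z\},\qquad D_Z(x)=\{y:(x,y)\notin Z\},\qquad D_Z=\bigcap_{x\in C}D_Z(x).$$

An admissible set is closed and has a closed projection in $D$. The open set $D_Z$ is the complement of this projection.

A function $F:C\times D\to(-\infty,+\infty]$ is *admissible* if all the sets $\{F\leqslant\alpha\}$ are admissible. When $C$ is compact, this says only that $F$ is lower semi-continuous.

**THEOREM 1:** *Let $F$ be admissible, and put*

$$g(y)=\min_{x\in C}F(x,y),\qquad b_q=\sup_{y\in D}\beta_q\bigl(F(\cdot,y)\bigr),\qquad c_q=\sup_{x\in C}\beta_q\bigl(-F(x,\cdot)\bigr).$$

*Then*

$$\inf_{x\in C}\sup_{y\in D}F(x,y)\leqslant\sup_{y\in D}\inf_{x\in C}F(x,y)+\sum_{q=0}^{n-1}(b_q+c_q), \tag{1.2}$$

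*and for every $j\geqslant0$, empty sums being zero,*

$$\beta_j(-g)\leqslant\sum_{q=0}^{n-2-j}b_q+\sum_{q=j}^{n-1}c_q. \tag{1.3}$$

Both inequalities come from the following intersection lemma.

**LEMMA 1:** *Let $0\leqslant m\leqslant n$, and let $Z_0\subset Z_1\subset\dots\subset Z_{2m+1}$ be admissible sets. Assume that:*

*1) $Z_q(y)\subset Z_{q+1}(y)$ is $q$-trivial for all $y\in D$ and $0\leqslant q<m$;*

*2) $D_{Z_{m+i+1}}(x)\subset D_{Z_{m+i}}(x)$ is $(n-1-i)$-trivial for all $x\in C$ and $0\leqslant i\leqslant m$.*

*Then $D_{Z_{2m+1}}\subset D_{Z_0}$ is $(n-1-m)$-trivial.*

*Proof.* I. Let $\mathcal G_r\to\mathcal G_{r-1}\to\dots\to\mathcal G_0$ be morphisms of complexes of sheaves, in non-negative degrees, on a locally compact space $B$. Suppose that for each $q<r$ the morphism $\mathcal G_{q+1}\to\mathcal G_q$ vanishes on every stalk of the $q$-th cohomology sheaf $\mathcal H^q$, and hence on that sheaf. We claim that the composite vanishes on $H^{r-1}_c$.

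Indeed, the spectral sequence $H^p_c(B;\mathcal H^q)\Rightarrow H^{p+q}_c(B;\mathcal G)$ gives $H^{r-1}_c$ a natural filtration $\Phi^0\supset\dots\supset\Phi^r=0$. Here $\Phi^0$ is the whole group, and $\Phi^p/\Phi^{p+1}$ is a subquotient of $H^p_c(B;\mathcal H^{r-1-p})$. The first morphism therefore sends $\Phi^0$ into $\Phi^1$, the second sends $\Phi^1$ into $\Phi^2$, and so on. This proves the claim. For $r=0$ the group itself is zero.

II. Let $\rho:C\times D\to C$ be the projection. By (D) and (A), the $i$-th cohomology sheaf of $R\rho_!k_Z$ has stalk $\tilde H_{n-1-i}(D_Z(x))$ at $x$. Assumption 2) and part I, with $r=m+1$, show that

$$H^m_c(Z_{2m+1})\to H^m_c(Z_m)\quad\text{is zero.} \tag{1.4}$$

III. Let $\pi:C\times D\to D$ be the other projection. For admissible $Z$, apply $\pi_*$ to the canonical flabby resolution of $k_Z$. Since $\pi$ is proper on $Z$, the resulting complex represents $R\pi_!k_Z$. The sheaf $k_{\pi Z}$ is embedded in its $0$-cocycles as the constants. Let $\mathcal G(Z)$ be the quotient complex. For $q\geqslant0$, its $q$-th cohomology sheaf has stalk $\tilde H^q(Z(y))$ at $y$. We have an exact sequence, natural in $Z$,

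$$H^{m-1}_c(D;\mathcal G(Z))\to H^m_c(\pi Z)\to H^m_c(Z).$$

Take a class in $H^m_c(\pi Z_{2m+1})$. By (1.4), its restriction to $\pi Z_m$ comes from $H^{m-1}_c(D;\mathcal G(Z_m))$. By assumption 1) and part I, with $r=m$, this group maps to zero in $H^{m-1}_c(D;\mathcal G(Z_0))$. Hence the class restricts to zero on $\pi Z_0$. By (A), this is the assertion of the lemma.

*Proof of Theorem 1.* We may assume that the right-hand side of the inequality in question is finite. For levels $\alpha_0\leqslant\alpha_1\leqslant\cdots$ put $Z_i=\{F\leqslant\alpha_i\}$. Then

$$D_{Z_i}(x)=\{y:F(x,y)>\alpha_i\},\qquad D_{Z_i}=\{g>\alpha_i\}.$$

Suppose that (1.2) fails. Starting from $\alpha_0=\sup g$, we can choose $\alpha_1,\dots,\alpha_{2n}$ with successive increments greater than

$$b_0,\dots,b_{n-1},\ c_{n-1},\dots,c_0,$$

and with $\alpha_{2n}<\inf\sup F$. Put $\alpha_{2n+1}=\alpha_{2n}$. Lemma 1 applies with $m=n$, because the case $i=n$ of assumption 2) says only that every $D_{Z_{2n}}(x)$ is non-empty. We conclude that $\{g>\alpha_0\}\ne\varnothing$, which is absurd.

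For (1.3), let $0\leqslant j\leqslant n-1$ and $m=n-1-j$. Start from any $\alpha_0$ and take successive increments greater than $b_0,\dots,b_{m-1},c_{n-1},\dots,c_j$. By Lemma 1, the inclusion $\{g>\alpha_{2m+1}\}\subset\{g>\alpha_0\}$ is $j$-trivial, which gives (1.3). For $j\geqslant n$, every open subset of $R^n$ has $\tilde H^j=0$. The theorem is proved.

Inequality (1.2) cannot be improved for any values of the constants.

**THEOREM 2:** *For any non-negative reals $b_0,\dots,b_{n-1},c_0,\dots,c_{n-1}$ there is an admissible function on the product of an $n$-simplex and $R^n$ which has these constants and gives equality in (1.2), both sides being finite. If all $c_q$ are zero, it may be taken affine in $y$.*

*Proof.* Let $\Delta$ be the standard simplex in $R^{n+1}$, $e$ its barycentre, and $D\cong R^n$ its affine hull. Put $f_b(x)=b_0+\dots+b_{i-1}$ when $x$ lies in the relative interior of an $i$-dimensional face. This function is lower semi-continuous and vanishes at the vertices. We first show that, for every affine function $l$,

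$$\beta_q(f_b+l)\leqslant b_q\qquad(0\leqslant q<n). \tag{1.5}$$

The set $S=\{f_b+l\leqslant\alpha\}$ is a compact polyhedron. A face $\sigma$ not contained in $S$ has a relatively interior point $p\notin S$, and $l(x)<l(p)$ for every relatively interior point $x$ of $\sigma$ belonging to $S$. Radial motion away from $p$ therefore deforms $S\cap\sigma$, inside itself, onto $S\cap\partial\sigma$. Treating these faces in order of decreasing dimension, we deform $S$ onto the union of the faces which it contains.

Every class in $\tilde H_q(S)$ is thus represented by a cycle of $q$-faces on which $l\leqslant\alpha-(b_0+\dots+b_{q-1})$. The cone over this cycle from a vertex minimizing $l$ lies in $\{f_b+l\leqslant\alpha+b_q\}$. This proves (1.5).

If all $c_q$ vanish, take $F(x,y)=f_b(x)+\langle x-e,y\rangle$. Then $\inf\sup F=f_b(e)=\sum b_q$. Testing the vertices gives $\sup\inf F\leqslant0$. By Theorem 1, equality holds in (1.2) and the constants are exactly the prescribed ones.

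In the general case we need a continuous substitute for $f_c$. Fix $0<\eta<1/(n+1)$. For $y\in\Delta$, with coordinates rearranged as $y_{(1)}\geqslant\dots\geqslant y_{(n+1)}$, put

$$\psi(y)_i=\frac{(y_i-\eta)^+}{\sum_s(y_s-\eta)^+},\qquad h(y)=\sum_{q=0}^{n-1}c_q\min\{1,\,y_{(q+2)}/\eta\}.$$

The fibre of $\psi:\Delta\to\Delta$ over $z$ is a cube, parametrized by the coordinates $y_i\in[0,\eta]$ for which $z_i=0$. On this cube $h$ is non-decreasing in each parameter and equals $f_c(z)$ at the origin. Hence $\psi$ maps $\{h+l\circ\psi\leqslant\alpha\}$ onto $\{f_c+l\leqslant\alpha\}$ with star-shaped fibres. By (C) and (1.5), $\beta_q(h+l\circ\psi)\leqslant c_q$.

Extend $h$ and $\psi$ to $D$ by composing with the Euclidean nearest-point map onto $\Delta$. The new level sets deform onto the old ones, so the lifetimes are unchanged. Put

$$F(x,y)=f_b(x)-h(y)+\Lambda\langle x-e,\psi(y)-e\rangle,\qquad\Lambda>0.$$

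Its constants are at most $b_q$ and $c_q$. Testing the vertices gives

$$\sup_yF\geqslant f_b(x)+\Lambda\max_i\Bigl(x_i-\frac1{n+1}\Bigr),\qquad \inf_xF\leqslant-h(y)+\Lambda\min_i\Bigl(\psi(y)_i-\frac1{n+1}\Bigr).$$

The first bound is at least $\sum b_q$ if $x$ is relatively interior to $\Delta$, and at least $\Lambda/(n^2+n)$ otherwise. The second is at most $-\sum c_q$ if $\psi(y)$ is relatively interior, and at most $-\Lambda/(n+1)$ otherwise. For large $\Lambda$ the gap is therefore at least $\sum(b_q+c_q)$, and Theorem 1 again forces all the required equalities.

For quasiconcave pay-offs the restriction on the dimension can be removed.

**COROLLARY:** *Let $C$ be compact and $D$ any non-empty convex subset of a real linear space. Let $F$ be quasiconcave in $y$, and lower semi-continuous on $C\times\Delta$ for every polytope $\Delta\subset D$. Then*

$$\inf\sup F\leqslant\sup\inf F+\sum_{q=0}^\infty b_q.$$

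*Proof.* Let $\alpha<\inf\sup F$. Finitely many open sets $\{x:F(x,y_i)>\alpha\}$ cover $C$. Let $D'$ be the relative interior of the convex hull of the $y_i$. By lower semi-continuity, $\sup_{D'}F(x,\cdot)>\alpha$ for every $x$. If $D'$ is a point, then $\alpha\leqslant\sup\inf F$. Otherwise Theorem 1 applies on $C\times D'$ with all $c_q=0$, and gives $\alpha\leqslant\sup\inf F+\sum b_q$.

This includes the bilinear minimax theorem from which the Eidelheit-Mazur theorem is derived in [8].

*Example.* Consider the minimization of

$$\sum_{i=1}^Nf_i(x_i)+\sum_{i=1}^{N-1}w_i(x_i,x_{i+1})$$

over a product of compact convex sets in Euclidean spaces, subject to $n$ linear equations. Suppose that each $f_i$ is lower semi-continuous and exceeds a convex function by an amount in $[0,\theta]$, and that each $w_i$ is continuous with values in $[0,\omega]$.

Let $u$ be the Lagrangian for a fixed multiplier and $z$ a minimizer of $u$. Put $x^i=(z_1,\dots,z_i,x_{i+1},\dots,x_N)$, and define $\bar x^i$ by interchanging $x$ and $z$. Then $u(x^i)+u(\bar x^i)\leqslant u(x)+u(z)+2\omega$, so $u(x^i)\leqslant u(x)+2\omega$. On the segment $[x^{i-1},x^i]$, the function $u$ exceeds the larger of its end values by at most $\theta+2\omega$. The polygonal paths $x^0,\dots,x^N$ thus contract $\{u\leqslant\alpha\}$ inside $\{u\leqslant\alpha+\theta+4\omega\}$.

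By Theorem 1 the duality gap is at most $n(\theta+4\omega)$, whatever $N$ may be. For $\omega=0$ this is an estimate of the kind obtained by Aubin and Ekeland [3] from the Shapley-Folkman lemma, and refined in [17].

*Remark.* When all lifetimes vanish, (1.2) is a minimax theorem of the type initiated by Debreu [6], who used a fixed point theorem. For $n=1$ only connectedness is involved, as in Ricceri [14]. The device in part I of the proof of Lemma 1 is familiar in homological algebra, and Govc and Skraba [7] pass approximate acyclicity through a spectral sequence in a similar way. The sharp bound (1.2) and the inequality (1.3) appear to be new. The theorems of Tuy [8] and König [11] impose conditions on intersections of level sets, but they allow weaker continuity and more general spaces, and Theorem 1 does not contain them.

We also record a form of Lemma 1 which involves only the best responses.

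**LEMMA 2:** *Let $\Gamma\subset Z$ be admissible sets with the same projection in $D$, and let $a\geqslant0$ be an integer. Suppose that every $D_Z(x)$ is acyclic and that $\tilde H^q(\Gamma(y))=0$ for all $y$ and $0\leqslant q<a$. Then $\tilde H^j(D_Z)=0$ for all $j\geqslant n-1-a$. In particular, $D_Z$ is acyclic if $a=n$.*

*Proof.* We may assume $-1\leqslant j\leqslant n-1$. Put $m=n-1-j\leqslant a$, and take $Z_i=\Gamma$ for $i<m$ and $Z_i=Z$ for $i\geqslant m$. By Lemma 1, the identity map of $D_Z=D_\Gamma$ is $j$-trivial.

## 2. THE TOPOLOGICAL DUALITY THEOREM

We use conjugation with respect to a general coupling, as introduced by Moreau [13]. Let $X,Y$ be non-empty open convex subsets of $R^n$, and let $\varphi:X\times Y\to R$ be continuous. We say that $\varphi$ has *property* (T) if the set

$$\{y\in Y:\varphi(x,y)-\varphi(x',y)>\alpha\}$$

is acyclic for all $x\ne x'$ and all real $\alpha$, and the same holds with $X$ and $Y$ interchanged. For $f:X\to(-\infty,+\infty]$, not identically $+\infty$, put

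$$f^*(y)=-\inf_x\,[f(x)+\varphi(x,y)],\qquad f^{**}(x)=-\inf_y\,[f^*(y)+\varphi(x,y)].$$

Always $f^{**}\leqslant f$. One may think of $f(x)$ as the optimal value of a program with right-hand side $x$, and of $f^{**}(x)$ as the value of its dual. Let

$$P(y)=\operatorname{argmin}\,(f+\varphi(\cdot,y)),\qquad Q(x)=\operatorname{argmin}\,(f^*+\varphi(x,\cdot))$$

be the sets of minimizers of the Lagrangian and of optimal multipliers.

We call $f$ *admissible* if $f(x)+\varphi(x,y)$ is admissible on $X\times Y$, and use the symmetric definition for functions on $Y$. The conjugate of an admissible function is finite. It is also continuous, being lower semi-continuous as a supremum of continuous functions and upper semi-continuous because admissible sets have closed projections.

*Examples.* Let $X=Y=R^n$. The coupling $\langle x,y\rangle$ has property (T) and gives ordinary Lagrange duality.

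Duality by shifted penalties corresponds to $\varphi(x,y)=h(x-y)$, where $h$ is any finite convex function with $h(w)/|w|\to\infty$ as $|w|\to\infty$. This coupling also has property (T). Indeed, for $v\ne0$ the continuous function $h(w+v)-h(w)$ is non-decreasing and runs from $-\infty$ to $+\infty$ on every line with direction $v$. Its strict upper level sets are therefore strict epigraphs of finite upper semi-continuous functions, and are contractible.

For this coupling, $f$ and $f^*$ are both admissible whenever $f$ is lower semi-continuous, locally bounded and at least $-K(1+|x|)$ for some $K$. This is clear for $f$. For $f^*$, let $|x-y|\geqslant1$ and let $x'$ be the point of $[x,y]$ at distance $1$ from $x$. Convexity of $h$ gives

$$f^*(y)+h(x-y)\geqslant-f(x')+\frac{h(x-y)-h(0)}{|x-y|},$$

which tends to $+\infty$ with $|y|$, uniformly for bounded $x$.

Define the largest duality gap and the primal and dual lifetimes by

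$$\delta(f)=\inf\{\varepsilon\geqslant0:f\leqslant f^{**}+\varepsilon\},$$

$$b_q(f)=\sup_y\beta_q(f+\varphi(\cdot,y)),\qquad b_q(f^*)=\sup_x\beta_q(f^*+\varphi(x,\cdot)).$$

**THEOREM 3:** *Let $\varphi$ have property* (T) *and let $f$ be admissible. Then, for every $j\geqslant0$,*

$$\delta(f)\leqslant\sum_{q=0}^{n-1}b_q(f),\qquad b_j(f^*)\leqslant\sum_{q=0}^{n-2-j}b_q(f). \tag{2.1}$$

*If $f^*$ is also admissible, then conversely*

$$b_j(f)\leqslant\delta(f)+\sum_{q=0}^{n-2-j}b_q(f^*). \tag{2.2}$$

*Proof.* Fix $x_0\in X$ and consider the admissible function

$$F(x,y)=f(x)+\varphi(x,y)-\varphi(x_0,y). \tag{2.3}$$

For $x=x_0$ it is constant in $y$. For $x\ne x_0$, every set $\{y:F(x,y)>\alpha\}$ is acyclic by (T), and in particular non-empty. Hence all $c_q$ vanish and $\inf\sup F=f(x_0)$. Moreover $b_q=b_q(f)$, $-g=f^*+\varphi(x_0,\cdot)$ and $\sup g=f^{**}(x_0)$. Since $x_0$ is arbitrary, Theorem 1 gives (2.1).

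Applied to $f^*$, the second inequality of (2.1) bounds $b_j(f^{**})$ by the sum in (2.2). By (1.1), $b_j(f)\leqslant b_j(f^{**})+\delta(f)$. This proves (2.2).

For the coupling $\langle x,y\rangle$ the function $f^{**}$ is convex, so $b_j(f^{**})=0$ without any assumption on $f^*$. Every admissible $f$ then satisfies

$$\max_{q<n}b_q(f)\leqslant\delta(f)\leqslant\sum_{q<n}b_q(f).$$

Thus, up to a factor $n$, the largest Lagrange duality gap equals the longest lifetime of a hole in the level sets of the functions $f+\langle\cdot,y\rangle$.

In the exact case it is enough to look at the solution sets.

**THEOREM 4:** *Let $\varphi$ have property* (T)*, and let $f$ and $f^*$ be admissible. The following are equivalent:*

*1) every $P(y)$ is acyclic;*

*2) every non-empty set $\{f+\varphi(\cdot,y)\leqslant\alpha\}$ is acyclic;*

*3) $f=f^{**}$, and every $Q(x)$ is acyclic;*

*4) $f=f^{**}$, and every non-empty set $\{f^*+\varphi(x,\cdot)\leqslant\alpha\}$ is acyclic;*

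*5) $f=f^{**}$, and there are integers $a,a'\geqslant0$ with $a+a'\geqslant n-1$ such that $\tilde H^q(P(y))=0$ for all $y$ and $q<a$, and $\tilde H^q(Q(x))=0$ for all $x$ and $q<a'$.*

*Proof.* Suppose that $\tilde H^q(P(y))=0$ for all $y$ and $q<a$. Fix $x_0$, take $F$ from (2.3), and write $u=-g=f^*+\varphi(x_0,\cdot)$. For $\alpha<f(x_0)$ put

$$Z=\{F\leqslant\alpha\},\qquad\Gamma=\{(x,y)\in Z:F(x,y)\leqslant g(y)\}.$$

The set $\Gamma$ is closed, since $g$ is continuous. It has the same projection as $Z$, and its non-empty sections are sets $P(y)$. Every $D_Z(x)$ is acyclic, including $D_Z(x_0)=Y$. By Lemma 2,

$$\tilde H^j(\{u<-\alpha\})=0\qquad(\alpha<f(x_0),\ j\geqslant n-1-a). \tag{2.4}$$

The function $u$ is continuous, has compact lower level sets, and is at least $-f(x_0)$. If $\{u\leqslant t\}$ is non-empty, the sets $\{u<t+\varepsilon\}$ form a base of its neighbourhoods, and (2.4) applies to them. By (B),

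$$\tilde H^j(\{u\leqslant t\})=0\qquad(j\geqslant n-1-a). \tag{2.5}$$

If 1) holds, take $a=n$. The case $j=-1$ of (2.4) gives $f^{**}(x_0)\geqslant f(x_0)$, and (2.5) gives the rest of 4). Clearly 4) implies 3). If 3) holds, apply the implication just proved to $f^*$, whose conjugate is $f$. This gives 2), which implies 1). Hence 1)–4) are equivalent, and they imply 5).

Finally, under 5), the group $\tilde H^j(Q(x_0))$ vanishes for $j<a'$ by assumption and for $j\geqslant n-1-a$ by (2.5). These ranges cover all degrees, so 3) holds. The theorem is proved.

In particular, when $n\leqslant3$ and there is no gap, connectedness of the primal and dual solution sets already forces all the level sets in 2) and 4) to be acyclic.

*Example.* The functions satisfying these conditions can be far from convex. Let $\varphi(x,y)=\|x-y\|_\infty^2$ and $\mathbf 1=(1,\dots,1)$. Let $f$ be non-decreasing in each coordinate, with $f(x+t\mathbf 1)=f(x)+t$. Any expression built from the functions $x_i+\text{const}$ by maxima and minima is of this kind. Such an $f$ is $1$-Lipschitz, so $f$ and $f^*$ are admissible. With $t=\|x-y\|_\infty$ we have $f(x)+t^2\geqslant f(y)-t+t^2$, whence

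$$P(y)=\{x:\|x-y\|_\infty\leqslant\tfrac12,\ f(x)\leqslant f(y)-\tfrac12\}.$$

This set is star-shaped about $y-\frac12\mathbf 1$, so Theorem 4 applies.

The same argument extends Fenchel's duality theorem to a pair of non-convex functions.

**COROLLARY:** *Let $\varphi$ have property* (T)*. Let $f_1$ be admissible for $\varphi$ and $f_2$ admissible for $-\varphi$. Suppose that $f_1+\varphi(\cdot,y)$ and $f_2-\varphi(\cdot,y)$ have acyclic sets of minimizers for every $y$. Then*

$$\inf_X(f_1+f_2)=\sup_{y\in Y}\Bigl[\min_X\bigl(f_1+\varphi(\cdot,y)\bigr)+\min_X\bigl(f_2-\varphi(\cdot,y)\bigr)\Bigr].$$

*Proof.* Take $C=X\times X$ and $F=[f_1(x_1)+\varphi(x_1,y)]+[f_2(x_2)-\varphi(x_2,y)]$. Each bracket is admissible and has a finite minimum depending continuously on $y$, so $F$ is admissible. For $\alpha<\inf(f_1+f_2)$ define $Z$ and $\Gamma$ as before. The set $D_Z(x_1,x_2)$ equals $Y$ if $x_1=x_2$, and is acyclic by (T) otherwise. Each non-empty $\Gamma(y)$ is a product of two acyclic compact sets, and is acyclic by (C). Lemma 2 gives a point $y$ with $g(y)>\alpha$. Hence the right-hand side is at least the left-hand side. The opposite inequality is immediate.

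*Remark.* The closest precedents concern particular geometries. Aumann [4] characterized compact convex sets by the topology of their plane sections. Znamenskii's duality for $\mathbb C$-convex sets, whose sections by complex lines are acyclic, is presented in [2]. In optimal transport, Loeper [12] related the connectedness of the contact sets of all potentials to the Ma-Trudinger-Wang condition on a smooth cost. Theorem 4 concerns a single function and uses no derivatives of the coupling.

## 3. A SEPARATION THEOREM FOR NON-CONVEX SETS AS A COROLLARY OF THE INTERSECTION LEMMA

Let $M$ be a non-empty closed set in a real normed space of dimension $n$. Write $d(x)$ for the distance from $x$ to $M$, and let $P(x)$ now denote the set of nearest points. For $x\notin M$, $z\in M$ and $\|v\|=1$, consider the pay-off

$$F_x(z,v)=\inf_{\lambda>0}\bigl(\|x-z+\lambda v\|-\lambda\bigr).$$

In Euclidean space this is the bilinear pay-off $\langle v,x-z\rangle$. In every norm, $\min_z\max_vF_x=d(x)$. The dual objective $\inf_zF_x(z,v)=\inf_\lambda(d(x+\lambda v)-\lambda)$ is upper semi-continuous on the unit sphere. Hence the minimax equality holds exactly when

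$$V(x)=\{v:\|v\|=1,\ d(x+\lambda v)=d(x)+\lambda\text{ for all }\lambda>0\}$$

is non-empty, and $V(x)$ is then the set of dual solutions. For $v\in V(x)$, the open balls with centres $x+\lambda v$ and radii $d(x)+\lambda$ fill an open convex cone which contains $x$ and misses $M$. For a smooth norm this cone is a half-space, as in the Eidelheit-Mazur theorem.

**THEOREM 5:** *The sets $P(x)$ are acyclic for all $x\notin M$ if and only if the sets $V(x)$ are acyclic for all $x\notin M$. More precisely, for every integer $a\geqslant0$:*

*1) if $\tilde H^q(P(x))=0$ for all $x\notin M$ and $-1\leqslant q<a$, then $\tilde H^j(V(x))=0$ for all $x\notin M$ and $j\geqslant n-1-a$;*

*2) the same holds with $P$ and $V$ interchanged.*

Write $B^\circ(x,s)$ and $B(x,s)$ for the open and closed balls. The role of property (T) is played by the following fact.

**LEMMA 3:** *If $0<s<t$ and $\|z-x\|>t-s$, then $B^\circ(x,s)\smallsetminus B(z,t)$ is contractible.*

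*Proof.* Put $\kappa=t/s$ and choose the origin so that $z=\kappa x$. Then $B(z,t)=\kappa B(x,s)$, and the hypothesis becomes $\|x\|>s$. Take a linear functional $l$ positive on $B(x,s)$. The rays from the origin which meet $B^\circ(x,s)$ cut the hyperplane $l=1$ in a non-empty open convex set $W$.

For $w\in W$, the point $\tau w$ lies in the open ball for $\tau_1(w)<\tau<\tau_2(w)$, and in the closed ball for $\tau_1(w)\leqslant\tau\leqslant\tau_2(w)$. The functions $\tau_1,\tau_2$ are positive and continuous. Our set is therefore given by

$$\tau_1(w)<\tau<\min\{\tau_2(w),\kappa\tau_1(w)\},$$

and is homeomorphic to $W\times(0,1)$.

*Proof of Theorem 5.* Fix $x_0\notin M$ and put $r=d(x_0)$.

I. Assume the hypothesis of 1). Let $\lambda>0$ and $0<\varepsilon<r/2$, and put $s=\lambda+\varepsilon$, $t=\lambda+r-\varepsilon$. Take $C=M$, $D=B^\circ(x_0,s)$ and

$$Z=\{(z,y)\in C\times D:\|z-y\|\leqslant t\},\qquad\Gamma=\{(z,y)\in Z:z\in P(y)\}.$$

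These sets are admissible and have the same projection. Each non-empty $\Gamma(y)$ equals $P(y)$, which is a single point if $y\in M$. Since $\|z-x_0\|\geqslant r>t-s>0$ for $z\in M$, every $D_Z(z)$ is acyclic by Lemma 3. By Lemma 2, the set

$$D_Z=\{y:\|y-x_0\|<\lambda+\varepsilon,\ d(y)>\lambda+r-\varepsilon\}$$

has $\tilde H^j=0$ for $j\geqslant n-1-a$.

As $\varepsilon\to0$, these sets form a base of neighbourhoods of the compact set $x_0+\lambda V_\lambda$, where

$$V_\lambda=\{v:\|v\|=1,\ d(x_0+\lambda v)=r+\lambda\}.$$

Since $d$ is $1$-Lipschitz, the sets $V_\lambda$ decrease as $\lambda$ increases. Their intersection is $V(x_0)$. Two applications of (B) prove 1).

II. Assume the hypothesis of 2). In particular, $V(y)\ne\varnothing$ for all $y\notin M$. Let $\varepsilon>0$, $s=r+\varepsilon$ and $t=2s$. Take $C=\{z:d(z)\geqslant t+\varepsilon\}$ and $D=B^\circ(x_0,s)$. Define $Z$ by the same formula as before, and put

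$$\Gamma=\{(y+tv,\,y):y\in D,\ d(y)\geqslant\varepsilon,\ v\in V(y)\}.$$

This is a closed subset of $Z$. Every $(z,y)\in Z$ satisfies $d(y)\geqslant\varepsilon$, so both sets project onto $\{y\in D:d(y)\geqslant\varepsilon\}$. Each non-empty $\Gamma(y)$ is homeomorphic to $V(y)$. For $z\in C$ we have $\|z-x_0\|\geqslant t+\varepsilon-r>t-s$, so Lemma 3 applies again. By Lemma 2, the set

$$D_Z=\{y:\|y-x_0\|<r+\varepsilon,\ d(y)<\varepsilon\}$$

has $\tilde H^j=0$ for $j\geqslant n-1-a$. These sets form a base of neighbourhoods of $P(x_0)$, so 2) follows from (B). The first assertion of the theorem is the case $a=n$ of 1) and 2).

*Example.* The range of degrees is sharp. Let $p\geqslant0$, $p'\geqslant-1$ and $p+p'=n-2$. Give $R^{p+1}\times R^{p'+1}$ the norm $|\xi|+|\eta|$, the sum of the Euclidean norms, and take $M=S^p\times\{0\}$. Then

$$d(\xi,\eta)=\bigl||\xi|-1\bigr|+|\eta|.$$

The set $P(\xi,\eta)$ is a $p$-sphere if $\xi=0$, and a point otherwise. A direction belongs to $V(\xi,\eta)$ exactly when both summands of $d$ grow along it at their greatest possible rates. For $|\xi|\geqslant1$, the set $V(\xi,\eta)$ is therefore a point or a cone, with apex $(\xi/|\xi|,0)$. For $|\xi|<1$ it is a point if $\eta\ne0$, and a $p'$-sphere if $\eta=0$, where $S^{-1}=\varnothing$.

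Taking $a=p$ in 1), or $a=p'\geqslant0$ in 2), we see that $n-1-a$ cannot be replaced by $n-2-a$. In particular, non-empty connected solution sets on both sides imply acyclicity when $n\leqslant3$, but the case $p=p'=1$ shows that they need not do so when $n=4$.

If the second factor is replaced by an infinite-dimensional Hilbert space, whose unit sphere is contractible, all the sets $V(x)$ become contractible while $P(0)$ remains a sphere. Finite dimension is thus essential in Theorem 5.

*Remark.* Vlasov's theorem (see [18]) states that acyclicity of the sets $P(x)$ makes $M$ a *sun*, that is, each $V(x)$ contains a direction $(x-z)/d(x)$ with $z\in P(x)$. The converse holds in special spaces such as $\ell^\infty(n)$ (see [5] and the survey [1]), but Tsar'kov [16] constructed a four-dimensional sun for which it fails. Theorem 5 identifies the separation property which is equivalent to Vlasov's hypothesis in every finite-dimensional norm. Its symmetry was suggested by the fact, used by Kashiwara and Schapira [10], that convolution of sheaves with a closed ball is inverted, up to a shift, by convolution with the open ball.

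## REFERENCES

[1] ALIMOV, A.R., TSAR'KOV, I.G., *Connectedness and solarity in problems of best and near-best approximation*, Uspekhi Mat. Nauk 71:1, 2016, 3-84.

[2] ANDERSSON, M., PASSARE, M., SIGURDSSON, R., *Complex convexity and analytic functionals*, Birkhäuser, 2004.

[3] AUBIN, J.-P., EKELAND, I., *Estimates of the duality gap in nonconvex optimization*, Math. Oper. Res. 1, 1976, 225-245.

[4] AUMANN, G., *On a topological characterization of compact convex point sets*, Ann. of Math. 37, 1936, 443-447.

[5] BERENS, H., HETZELT, L., *Die metrische Struktur der Sonnen in $\ell^\infty(n)$*, Aequationes Math. 27, 1984, 274-287.

[6] DEBREU, G., *A social equilibrium existence theorem*, Proc. Nat. Acad. Sci. USA 38, 1952, 886-893.

[7] GOVC, D., SKRABA, P., *An approximate nerve theorem*, Found. Comput. Math. 18, 2018, 1245-1297.

[8] HOANG TUY, *Remarks on the connection between minimax theory and duality theory*, Acta Math. Vietnamica 1, no. 2, 1976.

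[9] KASHIWARA, M., SCHAPIRA, P., *Sheaves on manifolds*, Springer, 1990.

[10] KASHIWARA, M., SCHAPIRA, P., *Persistent homology and microlocal sheaf theory*, J. Appl. Comput. Topology 2, 2018, 83-113.

[11] KÖNIG, H., *A general minimax theorem based on connectedness*, Arch. Math. 59, 1992, 55-64.

[12] LOEPER, G., *On the regularity of solutions of optimal transportation problems*, Acta Math. 202, 2009, 241-283.

[13] MOREAU, J.J., *Inf-convolution, sous-additivité, convexité des fonctions numériques*, J. Math. Pures Appl. 49, 1970, 109-154.

[14] RICCERI, B., *Some topological mini-max theorems via an alternative principle for multifunctions*, Arch. Math. 60, 1993, 367-377.

[15] SPANIER, E.H., *Algebraic topology*, McGraw-Hill, 1966.

[16] TSAR'KOV, I.G., *Solarity and connectedness of sets in the space $C[a,b]$ and in finite-dimensional polyhedral spaces*, Sbornik: Mathematics 213, 2022, 268-282.

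[17] UDELL, M., BOYD, S., *Bounding duality gap for separable problems with linear constraints*, Comput. Optim. Appl. 64, 2016, 355-378.

[18] VLASOV, L.P., *Approximative properties of sets in normed linear spaces*, Uspekhi Mat. Nauk 28:6, 1973, 3-66.
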